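# The Price of Pairwise Scoring: Limits on Evaluating Search with Multiplexed Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When each test examines one class, expected search cost is a pairwise-additive proper scoring rule (Flores et al., 2026). We determine how much of this survives when a test can examine up to $m$ of the $K$ classes. Consider scores built from proper terms on at most $d$ classes each, and use them to choose between calibrated models. In the worst case, the best such score selects a model whose search cost is larger by a factor of order

$$\min\{m,\ \sqrt K,\ K/d\}.$$

The bounds match up to constants, except for a logarithmic gap when $d$ is near $\sqrt K$ and tests are large. For fixed $m$, the factor tends to exactly $m$ whenever $d=o(K)$. A pairwise score already achieves $m$, so no sublinear interaction order improves on it. For $d=o(\sqrt K)$, the same limit holds for arbitrary terms, including log loss and improper scores. Without calibration, tests of two classes already rule out any guarantee that is uniform over costs.

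## 1 Introduction

A child with a fever and a cough is seldom tested for one virus at a time. A single swab goes to a panel that checks several pathogens, and a second panel is ordered if the first is negative. A technician works in the same way when one inspection exposes several components. In such searches, a short list of suspects is cheap to resolve if it fits on one panel, and expensive if it is scattered across many.

Flores, Deshpande, Brea and Wilson (2026) evaluate a classifier by the cost of the search that it guides. For single-class tests, they prove that this cost is a sum of proper terms over pairs of classes. Uniform costs give their score, Pandora's Regret. They represent multiplexed procedures by effective per-class costs (their Appendix D.1), and they caution that tests informing several hypotheses may destroy the pairwise form.

Losing an exact formula need not be serious. Well-chosen effective costs might still select nearly the best model, or terms on triples and quadruples might repair the error. We measure how far either remedy can go.

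**(1) Pairwise scores retain a guarantee under multiplexing.** For every panel system and cost prior, some pairwise proper score selects among calibrated models within a factor $\min\{m,4\sqrt K\}$. Terms on $d$ classes also allow the factor $\lceil K/d\rceil$.

**(2) These guarantees are essentially the best possible.** We construct two calibrated models such that every sum of proper $d$-class terms rates the expensive model at least as well as the cheap one. For fixed $m$ and $d=o(K)$, the ratio of their costs tends to $m$.

**(3) Dropping propriety does not help below order $\sqrt K/m$.** A second pair of calibrated models ties exactly under every score of order $d$, while their costs differ by a factor of at least $m(1-100md/\sqrt K)$.

**(4) The calibration hypothesis cannot be removed.** With tests of two classes, uncalibrated models can tie under every score of order up to $\lfloor K/2\rfloor-2$ and have an arbitrarily large cost ratio.

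### 1.1 Related Work

**Sequential search and covering.** The ratio rule for single-class tests is classical (Smith, 1956; see also Weitzman, 1979). Optimal panel search is weighted min-sum set cover (Feige et al., 2004; Munagala et al., 2005), which is closely connected to Pandora's box with correlations (Chawla et al., 2020). That literature studies the computation of a good plan. Here the plan is optimal and the restriction is on the evaluator. Our lower bounds use no complexity assumption.

**Pairwise and local scoring rules.** The closest result is Theorem 3.1 of Flores et al. (2026), which is the case $m=1$ with factor one. Dawid et al. (2012) characterize proper local rules on discrete spaces, and Dawid and Musio (2014) discuss sums of marginal and conditional scores. Tan and Zhang (2020) study pairwise multiclass losses and classification regret. Comparing experiments on pairs of states is known to be weaker than comparing them on all states (Torgersen, 1991). We know of no earlier bounds on what this loss of information costs in panel search.

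**Approximation and indistinguishability.** Square-root bounds occur for universal set cover (Jia et al., 2005) and for sketches of set functions (Goemans et al., 2009; Badanidiyuru et al., 2012). Our $4\sqrt K$ bound uses the familiar device of treating very efficient sets separately. Section 4 uses the link between matching marginals and polynomial approximation (Bogdanov et al., 2016). Its one-parameter family adapts the $t$-to-one inputs of Aaronson and Shi (2004), and its interpolation nodes are those of Špalek (2008).

## 2 The Panel Search Problem

### 2.1 Optimal Panel Search

A *panel system* is a family of subsets $T\subseteq[K]$ that covers $[K]$, with $|T|\le m$. Panel $T$ has cost $c_T>0$. The cost vector is drawn from a prior with finite means, independently of the forecast and the label, and is known to the searcher. Running a panel identifies the true class if the panel contains it, and the search then ends.

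A *plan* $\sigma$ is an ordering of the panels. Let $C_\sigma(i)$ be the total cost through the first panel containing $i$. Given a forecast $p$, the searcher minimizes $\sum_i p_iC_\sigma(i)$. For $x\in\mathbb R_+^K$, write

$$H_c(x)=\min_\sigma\sum_i x_iC_\sigma(i).$$

We omit $c$ when it is fixed.

### 2.2 Model Selection

A *model* $\mathcal M$ is a joint law of a forecast $p$ and a label $y$. It is *calibrated* if $\Pr(y=i\mid p)=p_i$. Its expected search cost is then

$$\operatorname{Cost}(\mathcal M)=\mathbb E\,H_c(p).$$

Two models with the same label distribution can be realized on one dataset, by drawing their forecasts independently given $y$.

For a score $G$, put $G(\mathcal M)=\mathbb E\,G(p,y)$, with smaller values preferred. The *selection ratio* of $G$ is

$$\sup\left\{\frac{\operatorname{Cost}(\mathcal M)}{\operatorname{Cost}(\mathcal M')}:\ G(\mathcal M)\le G(\mathcal M')\right\},$$

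where the models are calibrated and share a label distribution. This is the worst mistake that $G$ permits with unlimited validation data.

### 2.3 Interaction Order

Throughout, $2\le d\le K$. A score has *order $d$* if

$$G(p,y)=\sum_{|J|\le d}G_J(p_J,y),$$

with arbitrary terms that are finite whenever $p_y>0$. Log loss and the Brier score have this form.

A score of order $d$ is *composite* if

$$G(p,y)=\sum_{J\ni y,\ |J|\le d}G_J\!\left(\frac{p_J}{\sum_{i\in J}p_i},\,y\right),$$

where each $G_J$ is a proper score for the classes in $J$. Singletons contribute constants that depend only on the label. Pandora's Regret, its weighted Beta family, and every other score in Theorem 3.1 of Flores et al. are composite of order two.

Let $\rho(K,m,d)$ be the supremum, over panel systems and priors, of the infimum of the selection ratio over composite scores of order $d$. The score may therefore be tailored to both the panels and the prior. Define $\rho^*(K,m,d)$ in the same way using all scores of order $d$. Clearly $1\le\rho^*\le\rho$.

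## 3 The Price of Pairwise Scoring

We first establish what low-order scores can guarantee, and then construct models that force matching losses.

### 3.1 Three Guarantees

**Theorem 3.1 (Upper bounds).** For all $K,m,d$,

$$\rho(K,m,d)\le\min\{m,\ 4\sqrt K,\ \lceil K/d\rceil\}.$$

The first two bounds are achieved by composite scores of order two.

The proof is in Appendix A. For the first bound, assign each class the cost of its cheapest panel and apply the score of Flores et al. For the second, first remove classes that can be covered very efficiently in bulk. For the third, divide the classes into blocks and score the optimal search within each block.

### 3.2 Higher Orders Do Not Repair the Loss

A small example shows the obstruction. Let the $K=q^2$ classes be the points of $\mathbb F_q^2$, for an odd prime $q$. The panels are the nonvertical lines, each with unit cost.

One model forecasts uniformly on a random line $v=\alpha u+\beta$. Another forecasts uniformly on a random parabola $v=u^2+\alpha u+\beta$. In both, the label is drawn from the forecast. Every pair of forecast coordinates has the same law in the two models, so all composite scores of order two tie. Yet the first model needs one test. The second needs at least $q/4$ tests on average, because a line meets a parabola at most twice.

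Terms on triples distinguish these two models. The next theorem shows that other models defeat terms of much higher order.

**Theorem 3.2 (Lower bounds for composite scores).** Put $r=\min\{m,\sqrt K,K/d\}$.

1. For all parameters,
$$\rho(K,m,d)\ge m\left(1-12\,(dm^2/K)^{1/3}\right).$$
2. If $0<\delta\le\frac12$ and $\min\{m,d,K/d\}\le K^{1/2-\delta}$, then
$$\rho(K,m,d)\ge\frac{r}{512\lceil2/\delta\rceil}.$$
3. For all parameters,
$$\rho(K,m,d)\ge\frac{r}{512\lceil\log_{16}(4d)\rceil}.$$

Each bound holds with unit costs, and with one pair of models that serves for all composite scores of order $d$.

The proof is in Appendix B. The cheap model suspects a few random panels. The expensive model usually suspects a comparable number of unrelated classes. We arrange that most panels through a class meet any fixed set of $d$ classes nowhere else. On that set, the cheap model looks at least as uncertain as the expensive one. A proper term can only penalize the extra uncertainty, even when it sees an entire panel.

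**Corollary 3.3 (Pairwise scores are asymptotically optimal).** Fix $m$. If $K\to\infty$ and $d=o(K)$, then $\rho(K,m,d)\to m$.

For instance, with panels of ten classes, terms on $K/\log K$ classes have the same limiting ratio as pairwise terms, namely ten. The condition $d=o(K)$ cannot be replaced by $d\le K/2$, since Theorem 3.1 gives ratio two at $d=K/2$.

## 4 Standard Metrics and Miscalibrated Models

Theorem 3.2 assumes that each term is proper and depends only on odds. Theorem 3.1 assumes calibration. We now examine both assumptions.

### 4.1 Arbitrary Terms

**Theorem 4.1 (Exact ties).** For all $K,m,d$, there are a panel system with deterministic costs and two calibrated models with the same label distribution such that every score of order $d$ has the same expectation under both, while

$$\frac{\operatorname{Cost}(\mathcal M)}{\operatorname{Cost}(\mathcal M')}\ge m\left(1-\frac{100\,md}{\sqrt K}\right).$$

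Consequently, $\rho^*(K,m,d)=(1-o(1))m$ when $md=o(\sqrt K)$. For each fixed $d$, both $\rho^*$ and $\rho$ are $\Theta(\min\{m,\sqrt K\})$.

The proof is in Appendix C.1. Both models always forecast uniformly on the same number of classes. They therefore also tie under every score that is invariant to relabeling, whatever its order. This includes top-$k$ accuracy with random tie-breaking.

### 4.2 Miscalibrated Models

**Proposition 4.2 (Unbounded loss without calibration).** Let $d\le\lfloor K/2\rfloor-2$ and $C>1$. There are a panel system with $m=2$ and costs in $\{1,C\}$, and two models with the same label distribution, that tie under every score of order $d$ and have cost ratio at least $C/(d+1)$.

An underestimated true class may be found early because an otherwise useful panel has a spare slot. Whether that slot exists can depend on the parity of many forecast coordinates. Appendix C.2 gives the construction.

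**Summary.** With single-class tests, a pairwise score reproduces search cost exactly for all models. With panels, it gives an approximation for calibrated models, and a large increase in order is needed to improve the worst case.

## 5 Conclusion, Limitations, and Future Work

Replacing panels by effective per-class costs can lose a factor equal to the panel size. For fixed panel size, this simple replacement is nevertheless asymptotically optimal among all composite scores of sublinear order. An evaluator who needs a better guarantee must exploit special structure in the panels or leave this class of scores, for example by simulating the search.

**Limitations.** The bounds are worst-case, and their constants are not informative for small label sets. We make no empirical claim about clinical panels. When $d=K^{1/2+o(1)}$ and $m\ge K^{1/2-o(1)}$, our bounds on $\rho$ may differ by a factor $O(\log K)$. Theorem 4.1 uses very unequal costs, whereas Theorem 3.2 needs only unit costs.

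**Future Directions.** We have not determined whether arbitrary terms can beat the factor $m$ at orders between $\sqrt K$ and $o(K)$. It would also be useful to identify conditions on panel overlap under which low-order scores have a selection ratio close to one.

## Appendix A: Upper Bounds

We compare search cost with the Bayes risk of a composite score. For a term $G_J$, define

$$g_J(x_J)=\min_\xi\sum_{i\in J}x_iG_J(\xi,i),$$

where $\xi$ ranges over distributions on $J$ and $0\cdot\infty=0$. Propriety makes the normalized vector $x_J$ a minimizer. With $g=\sum_Jg_J$, every calibrated model therefore satisfies $G(\mathcal M)=\mathbb E\,g(p)$.

Suppose that

$$\mathbb E_cH_c\le g\le R\,\mathbb E_cH_c.\tag{1}$$

Then the selection ratio is at most $R$, because $G(\mathcal M)\le G(\mathcal M')$ implies

$$\operatorname{Cost}(\mathcal M)\le G(\mathcal M)\le G(\mathcal M')\le R\operatorname{Cost}(\mathcal M').$$

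Averages of proper scores are proper. It suffices to construct a score satisfying (1) for each fixed $c$ and then average over the prior. All choices below are resolved by fixed index orders, which makes them measurable. Inside $H$, the notation $x_U$ means $x$ with the coordinates outside $U$ set to zero.

**Lemma A.1 (Merging plans).** If $U_1,\dots,U_b$ partition $[K]$, then

$$\sum_\ell H(x_{U_\ell})\le H(x)\le b\sum_\ell H(x_{U_\ell}).$$

*Proof.* The first inequality holds because $H$ is a minimum of linear functions. For the second, take an optimal plan for each part. Stamp each panel with its completion cost in its own plan, and run all panels in increasing order of stamp. When a panel with stamp $t$ finishes, each plan has contributed at most $t$, so the total is at most $bt$. Deleting repeated panels only lowers the cost. ∎

Put $\gamma_i=\min_{T\ni i}c_T$ and $\gamma(U)=\sum_{i\in U}\gamma_i$. For $L\subseteq[K]$, let

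$$P_L(x)=\sum_{i\in L}x_i\gamma_i+\sum_{\{i,j\}\subseteq L}\min\{x_i\gamma_j,\ x_j\gamma_i\}.$$

This is the optimal cost of single-class search on $L$ with costs $\gamma$, since sorting by $x_i/\gamma_i$ attains every minimum at once. It is the Bayes risk of the pairwise score of Flores et al. for these costs.

**Lemma A.2 (Unbundling panels).** If $\gamma(T\cap L)\le R\,c_T$ for every panel $T$, then

$$H(x_L)\le P_L(x)\le R\,H(x_L).$$

*Proof.* For the first inequality, follow the optimal single-class order and run the cheapest panel for each class. For the second, take an optimal plan $\sigma$ for $x_L$ and list the classes of $L$ in the order in which it covers them. The cumulative $\gamma$-cost through class $i$ is at most $R\,C_\sigma(i)$. ∎

**Proof of Theorem 3.1.**

*The bound $m$.* Apply Lemma A.2 with $L=[K]$ and $R=m$.

*The bound $\lceil K/d\rceil$.* Partition the classes into $b=\lceil K/d\rceil$ blocks of size at most $d$. On each block, use $b$ times the realized cost of the plan that is optimal for the conditional forecast. This term is proper, and Lemma A.1 gives (1).

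*The bound $4\sqrt K$.* For $\ell\in\mathbb Z$, let $V_\ell=\{i:2^{\ell-1}<\gamma_i\le2^\ell\}$ and $K_\ell=|V_\ell|$. Process each nonempty level separately, starting from $U=V_\ell$. While some panel satisfies

$$\gamma(T\cap U)>\frac{2K_\ell}{\sqrt K}\,c_T,$$

record it and remove its classes from $U$. Let $L$ consist of the classes that survive, over all levels, and let $B=[K]\setminus L$.

Summing the stopping conditions gives $\gamma(T\cap L)\le2\sqrt K\,c_T$ for every panel. By Lemma A.2,

$$H(x_L)\le P_L(x)\le2\sqrt K\,H(x_L).$$

The panels recorded at level $\ell$ have total cost at most

$$\frac{\sqrt K}{2K_\ell}\,\gamma(V_\ell)\le\sqrt K\,2^{\ell-1}.$$

Run the recorded panels in increasing order of level. A class $i\in B\cap V_\ell$ is found at cost at most $\sqrt K\,2^\ell<2\sqrt K\,\gamma_i$. Every plan pays at least $\gamma_i$ to find $i$, so

$$H(x_B)\le2\sqrt K\sum_{i\in B}x_i\gamma_i\le2\sqrt K\,H(x_B).$$

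Now take

$$g(x)=2P_L(x)+4\sqrt K\sum_{i\in B}x_i\gamma_i.$$

This is the Bayes risk of a composite score of order two. Lemma A.1 with $b=2$ gives $H\le g\le4\sqrt K\,H$. ∎

## Appendix B: Lower Bounds for Composite Scores

We work with unnormalized weight vectors and convert them into calibrated models.

### B.1 From Weights to Models

**Lemma B.1.** Fix deterministic costs and a set $V\subseteq[K]$. Let $\omega,\omega'$ be finite measures on $\mathbb R_+^V$ with

$$\int x\,d\omega=a\mathbf 1_V,\qquad\int x\,d\omega'=a'\mathbf 1_V,\qquad0<a\le a'.$$

Suppose that, for every $J\subseteq V$ with $|J|\le d$ and every nonnegative, coordinatewise nondecreasing $\varphi$,

$$\int\varphi(x_J)\,d\omega\le\int\varphi(x_J)\,d\omega'.\tag{2}$$

Then there are calibrated models $\mathcal M,\mathcal M'$, with labels uniform on $V$, such that $G(\mathcal M)\le G(\mathcal M')$ for every composite score of order $d$, and

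$$\frac{\operatorname{Cost}(\mathcal M)}{\operatorname{Cost}(\mathcal M')}\ge\frac{\int H\,d\omega}{\int H\,d\omega'}.$$

*Proof.* Add mass $a'-a$ to $\omega$ at each unit vector $e_v$, $v\in V$. Both measures now have first moment $a'\mathbf 1_V$. For either measure $\nu$, draw $x$ from the probability measure

$$\frac{\|x\|_1\,\nu(dx)}{a'|V|}.$$

Report $p=x/\|x\|_1$ and draw $y$ from $p$. The resulting model is calibrated and has uniform labels. Every function $f$ that is homogeneous of degree one satisfies

$$\mathbb Ef(p)=\frac1{a'|V|}\int f\,d\nu.$$

Taking $f=H$ proves the cost bound, because the added mass can only increase the numerator.

Since the label distributions agree, we may subtract $G_J(e_i,i)$ from $G_J(\cdot,i)$ without changing the comparison. Propriety then gives $G_J\ge0$. Hence $g_J$ is nonnegative, nondecreasing and homogeneous, and it vanishes at zero and at unit vectors. The added mass contributes nothing to its integral. Applying (2) on $J\cap V$ and summing over $J$ completes the proof. ∎

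### B.2 Random Panels and Random Classes

Choose a prime $q$ and integers $k,D$ with

$$2\le k\le\min\{m,q\},\qquad kq\le K,\qquad d\le D\le q.$$

Let $V=\{0,\dots,k-1\}\times\mathbb F_q$, and fix $D$ slopes in $\mathbb F_q$. The panels are the $Dq$ lines

$$\{(u,\alpha u+\beta):0\le u<k\}$$

with these slopes. Each class lies on $D$ lines, and two classes share at most one. Classes outside $V$ have singleton panels and probability zero. All costs are one.

Fix a real $n>0$ and put $\theta=1-(d-1)/D$. Define two random vectors on $V$:

- $X'=\sum_TN_T\mathbf 1_T$, where $T$ ranges over the lines and the $N_T$ are independent Poisson variables of mean $n/(Dq)$.
- $X$ has independent Poisson coordinates of mean $\lambda=\theta n/q$.

Note that $\mathbb EX'_v=n/q\ge\lambda$.

**Lemma B.2 (Local domination).** The laws of $X$ and $X'$ satisfy (2).

*Proof.* Fix $J$. For each $v\in J$, at least $D-(d-1)=\theta D$ lines meet $J$ exactly in $v$. These families of lines are disjoint as $v$ varies. Their total counts are therefore independent Poisson variables of means at least $\lambda$, and the count for $v$ is at most $X'_v$. Thinning these counts gives a coupling with $X_J\le X'_J$. ∎

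**Lemma B.3 (Cost gap).** We have $\mathbb EH(X')\le kn(n+2)/2$. If $j\ge1$ is an integer and $\pi:=D(nk/q)^j\le1$, then

$$\frac{\mathbb EH(X)}{\mathbb EH(X')}\ge\frac kj\,\theta^2(1-\pi)^2\,\frac n{n+2}.\tag{3}$$

*Proof.* The number $N=\sum_TN_T$ is Poisson with mean $n$. Running the sampled lines in any order gives $H(X')\le kN(N+1)/2$, which proves the first claim.

Call a class *sparse* if every line through it carries $X$-weight at most $j$. Let $W$ be the total weight of the sparse classes. A panel covers at most $j$ units of this weight, so

$$H(X)\ge\sum_{i=1}^W\frac ij\ge\frac{W^2}{2j}.$$

The Poisson identity $\mathbb E[X_vf(X)]=\lambda\,\mathbb Ef(X+e_v)$ gives

$$\mathbb EW=\lambda\sum_{v\in V}\Pr(\text{every line through }v\text{ has }X\text{-weight at most }j-1).$$

The weight of a line is Poisson with mean $k\lambda\le nk/q$. It is at least $j$ with probability at most $(nk/q)^j$. A union bound gives $\mathbb EW\ge\theta nk(1-\pi)$, and Jensen's inequality now yields (3). ∎

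### B.3 Proof of Theorem 3.2

A bound that is at most one is witnessed by two identical models. We also use Bertrand's postulate in this form: for real $z\ge2$, there is a prime in $(z/2,z]$.

*Part 1.* Put $\varepsilon=(dm^2/K)^{1/3}$. We may assume $m\ge2$ and $\varepsilon<1/12$. Choose

$$k=m,\qquad\frac K{2m}<q\le\frac Km,\qquad D=\lceil d/\varepsilon\rceil,\qquad n=1/\varepsilon,\qquad j=1.$$

Then $\theta\ge1-\varepsilon$ and

$$\pi=\frac{Dnm}q\le\frac{4dm^2}{\varepsilon^2K}=4\varepsilon<1.$$

This also shows that $D,m\le q$. Lemmas B.1–B.3 give a cost ratio of at least

$$\frac{m(1-\varepsilon)^2(1-4\varepsilon)^2}{1+2\varepsilon}\ge m(1-12\varepsilon).$$

*Part 3.* We may assume $r\ge16$. Choose

$$k=\lfloor r/8\rfloor\ge r/16,\qquad\frac K{2k}<q\le\frac Kk,\qquad D=2d,\qquad n=2.$$

These choices are admissible because $q>4K/r\ge4\max\{d,\sqrt K\}$. They give $\theta\ge1/2$ and $nk/q\le r^2/(16K)$. With

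$$j=\left\lceil\frac{\ln(4d)}{\ln(16K/r^2)}\right\rceil,\tag{4}$$

we obtain $\pi\le1/2$. The ratio in (3) is then at least $k/(32j)\ge r/(512j)$. Since $r^2\le K$, we have $j\le\lceil\log_{16}(4d)\rceil$.

*Part 2.* Again assume $r\ge16$, and keep the same $k,q,D,n$. If $r\le K^{1/2-\delta}$, then (4) gives $j\le\lceil1/(2\delta)\rceil$, which suffices.

In the remaining case, $d\le K^{1/2-\delta}$. Set $j=\lceil2/\delta\rceil\ge4$. Let $Z$ be the indicator vector of the graph in $V$ of a uniformly random monic polynomial of degree $j$ over $\mathbb F_q$. This graph has $k$ points and meets each line at most $j$ times. Hence $H(Z)\ge k^2/(2j)$.

The polynomial's values at any $j$ or fewer distinct arguments are independent and uniform. A set $S$ with $|S|\le j$ therefore lies in its graph with probability at most $q^{-|S|}$. In particular, for $|J|\le d$,

$$\Pr(\|Z_J\|_1\ge j)\le(d/q)^j\le K^{-2}\le q^{-2}.$$

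Let $Y$ have independent Poisson coordinates of mean $1/q\le\lambda$. Since $d/q\le1/4$, every $S\subseteq J$ with $|S|<j$ satisfies

$$\Pr(Y_J=\mathbf 1_S)=e^{-|J|/q}q^{-|S|}\ge\tfrac12\Pr(Z_J=\mathbf 1_S).$$

For nonnegative nondecreasing $\varphi$, these two estimates and Lemma B.2 give

$$\tfrac12\mathbb E\varphi(Z_J)\le\mathbb E\varphi(Y_J)+q^{-2}\varphi(\mathbf 1_J)\le\mathbb E\varphi(X'_J)+q^{-2}\varphi(\mathbf 1_J).$$

Let $\omega$ be half the law of $Z$. Let $\omega'$ be the law of $X'$ plus an atom of mass $q^{-2}$ at $\mathbf 1_V$. Lemma B.1 applies with $a=1/(2q)$ and $a'=2/q+q^{-2}$.

The $q$ lines of one slope cover $V$, so $H(\mathbf 1_V)\le kq^2$. Thus

$$\int H\,d\omega'\le4k+k,\qquad\int H\,d\omega\ge\frac{k^2}{4j}.$$

The cost ratio is at least $k/(20j)\ge r/(320j)$. ∎

## Appendix C: Indistinguishable Models

### C.1 Proof of Theorem 4.1

We may assume $m\ge2$ and $100md<\sqrt K$. Put

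$$s=\left\lfloor\frac{\sqrt K}{2md}\right\rfloor\ge50,\qquad n=ms,\qquad w=m(1+sd^2).$$

Then $2nw\le4m^2s^2d^2\le K$.

**Panels.** Take $n$ groups of $w$ *primary* classes. Every nonempty set of at most $m$ classes within a group is a panel of cost one. Give each primary class a *twin*, tested alone at a small cost $\eta>0$. Any remaining classes have singleton panels and probability zero.

**A family of models.** For an integer $1\le t\le w$, select each group independently with probability $1/t$. In each selected group, activate a uniformly random set of $t$ primary classes. Let $A$ be the set of active primary classes, and activate the twin of every primary class outside $A$. Forecast uniformly on the $nw$ active classes and draw the label from the forecast. Every mixture of these models over $t$ is calibrated.

Any $\ell\ge1$ specified primary classes in one group are all active with probability

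$$\frac{(t-1)(t-2)\cdots(t-\ell+1)}{w(w-1)\cdots(w-\ell+1)}.$$

By independence across groups and inclusion–exclusion, the joint probabilities of any $d+1$ forecast coordinates are polynomials in $t$ of degree at most $d$. For a score of order $d$,

$$\mathbb E\,G(p,y)=\sum_J\sum_i\mathbb E\,[p_i\,G_J(p_J,i)].$$

This expectation is therefore also a polynomial of degree at most $d$. Two laws of $t$ with the same first $d$ moments give the same expected score and the same label distribution.

**Matching moments.** Let $\mathcal Z=\{2\}\cup\{1,4,\dots,d^2\}$. Lagrange interpolation gives $h(0)=\sum_{z\in\mathcal Z}a_zh(z)$ for every polynomial $h$ of degree at most $d$, where

$$a_z=\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'}{z'-z}.$$

These coefficients satisfy

$$|a_{i^2}|=\frac2{|i^2-2|}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac4{|i^2-2|},\qquad|a_2|\le2\prod_{i\ge3}\frac{i^2}{i^2-4}=12.$$

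Consequently $\sum_z|a_z|\le16+8\sum_{i\ge2}i^{-2}<22$.

Set $t_z=m(1+sz)\le w$ and $b_z=a_z(m-1)/(t_z-1)$. Then

$$\sum_z|b_z|\le\frac{22}s,\qquad\sum_z|b_z|(t_z-1)\le22m.\tag{5}$$

Let $f$ be a polynomial of degree at most $d$. Apply the interpolation formula to the polynomial $(f(t)-f(1))/(t-1)$, with $t=m(1+sz)$. This gives

$$f(m)-f(1)=\sum_zb_z\big(f(t_z)-f(1)\big).$$

Write $b_z^\pm$ for the positive and negative parts of $b_z$, and put $B^\pm=\sum_zb_z^\pm$. Rearranging,

$$(1-B^++B^-)f(1)+\sum_zb_z^+f(t_z)=f(m)+\sum_zb_z^-f(t_z).$$

After division by $1+B^-$, both sides are expectations under probability laws for $t$. Let $\mathcal M$ use the left law and $\mathcal M'$ the right law. These models tie under every score of order $d$.

By (5), $\Pr(t=1)\ge1-22/s$ under $\mathcal M$, and the common value of $\mathbb E(t-1)$ is at most $22m$. Under $\mathcal M'$, the value of $t$ is always a multiple of $m$.

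**Costs.** When $t=1$, each panel contains at most one of the $n$ classes in $A$. Therefore

$$nw\operatorname{Cost}(\mathcal M)\ge\left(1-\frac{22}s\right)\frac{n^2}2.$$

When $m$ divides $t$, the set $A$ splits into full panels, so

$$H(\mathbf 1_A)\le\frac{|A|^2}{2m}+\frac{|A|}2.$$

Given $t$, the size $|A|$ has mean $n$ and variance $n(t-1)$. Testing all twins first adds at most $K\eta$ to the search cost. Hence

$$nw\operatorname{Cost}(\mathcal M')\le\frac{n^2+22mn}{2m}+\frac n2+nwK\eta=\frac{n^2}{2m}\left(1+\frac{23}s\right)+nwK\eta.$$

As $\eta\downarrow0$, the resulting lower bound on the ratio tends to

$$m\,\frac{1-22/s}{1+23/s}\ge m\left(1-\frac{45}s\right)\ge m\left(1-\frac{92md}{\sqrt K}\right).$$

The last step uses $s\ge\frac{50}{51}\cdot\frac{\sqrt K}{2md}$. A sufficiently small $\eta$ gives the stated inequality.

Finally, $\rho^*$ is nondecreasing in $m$. Applying the inequality with $m'=\min\{m,\lfloor\sqrt K/(200d)\rfloor\}$, when this is positive, gives $\rho^*\ge\max\{1,m'/2\}$. The remaining claims follow from Theorem 3.1. ∎

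### C.2 Proof of Proposition 4.2

Let $n=d+1$. Use classes $0,1,\dots,n$, a twin for each of $1,\dots,n$, and a class $*$. This requires $2n+2\le K$ classes. Every pair in $\{0,\dots,n\}$ is a panel of cost one. The class $*$ is tested alone at cost $C$. Twins and unused classes are tested alone at cost one.

The true label is always $0$. Given $A\subseteq\{1,\dots,n\}$, put weight one on each class in $A$, on the twin of each class in $\{1,\dots,n\}\setminus A$, and on $*$. Put weight $\varepsilon>0$ on class $0$, and divide by $n+1+\varepsilon$ to obtain the forecast.

Model $\mathcal M$ draws $A$ uniformly among sets of even size, and $\mathcal M'$ draws it uniformly among sets of odd size. Under either law, any $n-1=d$ membership indicators are independent and uniform. Every score of order $d$ therefore ties.

Consider a plan that is optimal at $\varepsilon=0$, up to the point where all positive weight is covered. It has three properties.

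1. Every panel covers new weight, since otherwise it could be deleted.
2. The class $*$ comes last. If a unit-cost panel immediately followed it, exchanging the two would save at least $C-1$ in unnormalized cost.
3. At most one panel covers exactly one new member of $A$. If two did, we could put both members on the earlier panel and delete the later one.

If $|A|$ is even, each panel before $*$ is thus a twin or a pair from $A$. Finding class $0$ costs more than $C$.

If $|A|$ is odd, one panel covers a single new member $i$ of $A$. Replacing it by $\{0,i\}$ preserves optimality and finds class $0$ at cost at most $n$.

There are finitely many plans and sets $A$. For sufficiently small $\varepsilon$, the searcher therefore chooses a plan that is optimal at $\varepsilon=0$ and, among those plans, minimizes the cost of finding class $0$. It follows that $\operatorname{Cost}(\mathcal M)>C$ and $\operatorname{Cost}(\mathcal M')\le d+1$. ∎
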